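# Support Stability of Group Lasso at the Critical Value of the Identifiability Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the design is injective on the block support of a signal, the group Lasso recovers this support under small noise if the identifiability criterion is below one. This paper treats the case where the criterion equals one. For $s$ active blocks of size at most $B$, support stability is decided by a Taylor expansion of order at most $(2B)^s$. For $s,B\geqslant2$, order at least $\max\{2^s-2,(B/40)^s\}$ can be necessary, even for invertible designs with condition number below 3. We also find the exact order of the tolerated noise for every critical, support-stable signal that is the unique solution of the noiseless problem. For an injective design and deciding order $m$, the best error compatible with exact support recovery at noise level $\varepsilon$ is of order $\varepsilon^{1/(m+1)}$, and every $m\geqslant1$ occurs.**

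## I. Group Lasso and Its Critical Case

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into blocks, and write $\|x\|_{1,2}=\sum_{b\in\mathcal B}\|x_b\|$, where $\|\cdot\|$ is the Euclidean norm. A signal $x^0\ne0$ is observed through $y=\Phi x^0+w$ and estimated by the group Lasso [1]:

$$(\mathcal P_\lambda(y))\qquad x^\star\in\operatorname*{argmin}_x\ \tfrac12\|y-\Phi x\|^2+\lambda\|x\|_{1,2}.$$

Let $I\neq\mathcal B$ be the set of nonzero blocks of $x^0$, and let $s$ be their number. *We assume throughout that $\Phi_I$ is injective.* Put

$$M=(\Phi_I^*\Phi_I)^{-1},\qquad A_c=\Phi_c^*\Phi_IM\quad(c\notin I),\qquad \mathcal N(x_I)=\big(x_b/\|x_b\|\big)_{b\in I}.$$

The identifiability criterion is $\mathbf{IC}(x^0)=\max_{c\notin I}\|e_c\|$, where $e_c=A_c\mathcal N(x^0_I)$.

We say that recovery *succeeds* at $(\lambda,w)$ if $\mathcal P_\lambda(y)$ has a unique solution and its block support is $I$. The *noise tolerance* is

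$$\varepsilon^\star(\lambda)=\inf\{\|w\| : \text{recovery fails at }(\lambda,w)\},$$

and $x^0$ is *support stable* if $\varepsilon^\star(\lambda)>0$ for all small $\lambda>0$.

Golbabaee and Peyré [2] showed that $\mathbf{IC}(x^0)<1$ gives a tolerance at least proportional to $\lambda$. Their proof absorbs the rotation of the active blocks into the gap $1-\mathbf{IC}(x^0)$. When this gap is zero, the rotation decides the outcome. We ask to what order in $\lambda$ it must then be followed, and how much noise the support can withstand.

## II. Critical Support Stability

*a) Main Contribution:* Let $\hat x(\lambda)$ minimize the noiseless objective among vectors supported in $I$. The curve $u(\lambda)=\mathcal N(\hat x(\lambda))$ extends analytically to a neighborhood of $\lambda=0$. The *margin* of a block $c\notin I$ is

$$f_c(\lambda)=1-\|A_cu(\lambda)\|^2 .$$

Let $m_c$ be its order of vanishing at $0$, and call $m=\max_{c\notin I}m_c$ the *depth* of $x^0$. The criterion $\mathbf{IC}$ uses only the numbers $f_c(0)$. The first theorem completes it to a finite necessary and sufficient test.

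*Theorem 1: Let $D=\prod_{b\in I}2|b|$. Each margin either vanishes identically near $0$ or has order $m_c\leqslant D$. The signal $x^0$ is support stable if and only if, for every $c\notin I$, the list $f_c(0),f_c'(0),\dots,f_c^{(D)}(0)$ has a nonzero entry and its first nonzero entry is positive. Otherwise $\varepsilon^\star(\lambda)=0$ for all small $\lambda>0$.*

Let $P$ be the orthogonal projector onto $(\operatorname{Im}\Phi_I)^\perp$. Call a block $c\notin I$ *critical* if $\|e_c\|=1$, and for such a block set

$$\nu_c=\begin{cases}m_c+1&\text{if }P\Phi_ce_c\ne0,\\ \max\{m_c,\,1+m_c/2\}&\text{if }P\Phi_ce_c=0\text{ and }P\Phi_c\ne0,\\ m_c&\text{if }P\Phi_c=0.\end{cases}$$

Let $\nu$ be the largest $\nu_c$. The symbol $\asymp$ denotes two-sided bounds with positive constants depending on $\Phi$ and $x^0$.

*Theorem 2: Suppose that $\mathbf{IC}(x^0)=1$, that $x^0$ is support stable, and that $x^0$ is the only minimizer of $\|x\|_{1,2}$ subject to $\Phi x=\Phi x^0$. Then, for small $\lambda$ and $\varepsilon$,*

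$$\varepsilon^\star(\lambda)\asymp\lambda^{\nu},\qquad \inf_{\lambda:\ \varepsilon^\star(\lambda)>\varepsilon}\ \sup_{\|w\|\leqslant\varepsilon}\|x^\star-x^0\|\asymp\varepsilon^{1/\nu}.$$

*If moreover $\Phi$ is injective, then $\nu=m+1$. In that case, for $w=\varepsilon\gamma$ with $\gamma$ standard Gaussian and $\lambda=\lambda(\varepsilon)\to0$, the probability of success tends to one as $\varepsilon\to0$ if and only if $\lambda^{m+1}/\varepsilon\to\infty$.*

The central result is that the depth can be almost as large as Theorem 1 allows.

*Theorem 3: For all $s,B\geqslant2$, there is an integer*

$$m\geqslant\max\{2^s-2,\ (B/40)^s\}$$

*with the following property. There are a signal $x^0$ with $s$ unit-norm active blocks and one inactive block, all of size at most $B$, and two invertible designs $\Phi^\pm$ with condition number below $3$ and $\Phi_I^+=\Phi_I^-$, whose margins are*

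$$f^\pm(\lambda)=\pm\kappa\lambda^m+O(\lambda^{m+1}),\qquad\kappa>0 .$$

*Moreover, every integer $m\geqslant1$ is realized by such a pair with at most $1+2\log_2(m+1)$ active blocks and all blocks of size at most two.*

Here the superscripts $\pm$ are labels. The signal is support stable for $\Phi^+$ and unstable for $\Phi^-$, although the two margins agree below order $m$. The largest finite depth is therefore $(\Theta(B))^s$. We do not determine the constant in the base, which lies between $1/40$ and $2$.

For example, with $s$ active blocks of size at most two, asking for the exact support can force an error of order $\varepsilon^{1/(2^s-1)}$. On the same instance, $\lambda=\varepsilon$ gives error $O(\varepsilon)$ but can select a wrong block. None of this happens for the Lasso, whose margins are constant near $0$.

*b) Previous and Related Works:* The strict criterion and the use of a restricted problem go back to Fuchs [3] for the Lasso, and to [2], [4] for blocks. The closest work is that of Bach [4, Sec. 2.4]. For random designs with invertible covariance, he proves support consistency at $\mathbf{IC}=1$ under a condition equivalent to $f_c'(0)>0$ for all critical blocks, provided $\lambda_n\to0$ and $\lambda_nn^{1/4}\to\infty$. He also remarks that higher-order expansions could refine this condition. His case is depth one, and Theorem 2 with $\varepsilon=n^{-1/2}$ gives the same scaling for a fixed design. Our results show that the refinement terminates, how long it can take, and what each further order costs in noise tolerance.

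The theory of partly smooth regularizers leaves the critical case undecided [5, Remark 4]. Without nondegeneracy, [6] places the recovered support between $I$ and an enlarged support, but does not say when it equals $I$. The analysis in [7] weakens the injectivity assumption and gives an almost necessary and sufficient criterion.

Our upper bound uses the multihomogeneous Bézout theorem [8]. Repeated squaring is a classical source of exponential orders of contact, see for instance [9], and it underlies our examples with blocks of size two. Gaining a factor proportional to $B$ from each block requires a different construction.

## III. Sketch of the Proofs

Recovery is governed by the signs of noisy versions of the margins. Expanding them in $w$ gives Theorem 2. A zero of order $m$ of a margin splits under perturbation into $m$ isolated solutions of a polynomial system. Counting these gives Theorem 1.

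For Theorem 3, we choose the Gram matrix so that the optimality conditions carry out a computation. A small input $\omega$ is fed to one of two sets of blocks that otherwise receive almost the same inputs. Their normalization factors then differ by a quantity $\xi$ of order $\lambda^3\omega^2$. Each further coordinate shared by the two sets multiplies the output by $\xi$, so $n$ coordinates multiply its order of vanishing by at least $2n$. Arranging the sets in binary trees lets each block take part in several such comparisons. Complete proofs follow the references.

# Proofs of Theorems 1–3

## I. Notations

Write $n=\sum_{b\in I}|b|$ and $u^0=\mathcal N(x^0_I)$. By the analytic implicit function theorem, the equation

$$\hat x+\lambda M\mathcal N(\hat x)=x_I^0+M\Phi_I^*w\tag{1}$$

has a solution $\hat x\in\mathbb R^n$ close to $x_I^0$ that is analytic in $(\lambda,w)$ near $(0,0)$. We work in such a neighborhood, where no block of $\hat x$ vanishes. For $\lambda>0$, (1) is the optimality condition of the strictly convex problem restricted to $I$, so $\hat x$ is its unique minimizer.

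Put $u(\lambda,w)=\mathcal N(\hat x)$. The residual is $y-\Phi_I\hat x=\lambda\Phi_IMu+Pw$. Define

$$g_c(\lambda,w)=1-\lambda^{-2}\|\Phi_c^*(y-\Phi_I\hat x)\|^2=1-\|A_cu(\lambda,w)+\lambda^{-1}\Phi_c^*Pw\|^2,\tag{2}$$

so that $g_c(\lambda,0)=f_c(\lambda)$.

*Lemma 1: If $g_c(\lambda,w)>0$ for all $c\notin I$, recovery succeeds at $(\lambda,w)$. If $g_c(\lambda,w)\leqslant0$ for some $c\notin I$, then $\varepsilon^\star(\lambda)\leqslant\|w\|$.*

*Proof.* The vector $\hat x$, extended by zero, solves $\mathcal P_\lambda(y)$ exactly when all $g_c\geqslant0$. All solutions have the same residual. Hence, if all $g_c>0$, every solution vanishes outside $I$ and equals $\hat x$.

If some $g_c<0$, no solution is supported in $I$, and recovery fails.

Finally, suppose that all the $g_c$ are nonnegative and that $g_c=0$ for one block $c$. Then $v=\lambda^{-1}\Phi_c^*(y-\Phi_I\hat x)$ is a unit vector. For $t>0$, add $tv$ to $\hat x$ on block $c$, and add $t\Phi_cv$ to $w$. The residual is unchanged, so the optimality conditions still hold. Recovery thus fails at $(\lambda,w+t\Phi_cv)$, and we let $t\to0$. ∎

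## II. Proof of Theorem 1

By Lemma 1 and continuity in $w$, for small $\lambda>0$ we have $\varepsilon^\star(\lambda)>0$ if and only if all $f_c(\lambda)>0$. An analytic function has constant sign, possibly zero, on a small interval to the right of $0$. It therefore suffices to prove that $1\leqslant m_c<\infty$ implies $m_c\leqslant D$.

We use the following form of Bézout's theorem [8]. Consider a square polynomial system on $\mathbb C^{n_1}\times\dots\times\mathbb C^{n_k}$ whose $i$-th equation has degree at most $d_{ij}$ in the $j$-th group of variables. Its number of isolated solutions is at most the coefficient of $\prod_jY_j^{n_j}$ in $\prod_i\sum_jd_{ij}Y_j$.

The functions $u(\lambda)$ and $\rho_b(\lambda)=\|\hat x_b(\lambda)\|$ extend holomorphically to a small complex disc around $0$. There they satisfy

$$\rho_bu_b+\lambda(Mu)_b=x_b^0,\qquad u_b^\top u_b=1\qquad(b\in I).\tag{3}$$

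At $\lambda=0$, the Jacobian of (3) in $(u,\rho)$ has the form $\begin{pmatrix}H&U\\2U^\top&0\end{pmatrix}$, where $H$ is positive diagonal and $U$ has orthonormal columns. It is invertible, and remains so along the curve after shrinking the disc. Near each point of the curve, (3) therefore has no solutions other than those on the curve.

For small $\delta\ne0$, the equation $f_c(\lambda)=\delta$ has $m_c$ distinct nonzero roots in the disc. With $\tau=1/\lambda$ and $t_b=\rho_b/\lambda$, each root gives an isolated solution of

$$t_bu_b+(Mu)_b=\tau x_b^0,\qquad u_b^\top u_b=1\quad(b\in I),\qquad (A_cu)^\top(A_cu)=1-\delta .$$

This system is invariant under $(u,\tau,t)\mapsto(-u,-\tau,t)$. The solutions just found have $u$ near $u^0$, and their images have $u$ near $-u^0$. So there are at least $2m_c$ isolated solutions.

Take $(u,\tau)\in\mathbb C^{n+1}$ as one group of variables, and each $t_b$ as a group of its own. The coefficient of $X^{n+1}\prod_bY_b$ in

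$$(2X)^{s+1}\prod_{b\in I}(X+Y_b)^{|b|}$$

is $2^{s+1}\prod_b|b|=2D$. Hence $m_c\leqslant D$. ∎

## III. Proof of Theorem 2

We have $f_c(\lambda)\asymp\lambda^{m_c}$ for all $c\notin I$, and $m_c\geqslant1$ for critical blocks. In particular, $\nu\geqslant1$. Since $u(\lambda,w)=u(\lambda)+O(\|w\|)$ and $u(\lambda)=u^0+O(\lambda)$, formula (2) gives

$$g_c=f_c(\lambda)-\frac2\lambda\langle P\Phi_ce_c,w\rangle-\frac{\|\Phi_c^*Pw\|^2}{\lambda^2}+O\Big(\|w\|+\frac{\|w\|^2}\lambda\Big).\tag{4}$$

*a) Lower Bound on the Tolerance:* Let $\|w\|\leqslant\delta\lambda^\nu$ with $0<\delta\leqslant1$. In each of the three cases defining $\nu_c$, (4) yields $g_c=f_c+O(\delta\lambda^{m_c})$. The same holds for noncritical blocks, where $m_c=0$. For a small fixed $\delta$, all the $g_c$ are positive. Lemma 1 gives $\varepsilon^\star(\lambda)\geqslant\delta\lambda^\nu$.

*b) Upper Bound on the Tolerance:* Fix a critical block $c$. Below, $K$ is a large constant and $\lambda$ is small.

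- If $P\Phi_ce_c\ne0$, take $w=K\lambda^{m_c+1}P\Phi_ce_c$. Then (4) is negative, so $\varepsilon^\star(\lambda)=O(\lambda^{m_c+1})$.

- If $P\Phi_c\ne0$, choose $\zeta\in\operatorname{Im}P$ with $\Phi_c^*\zeta\ne0$, and take $w=\pm K\lambda^{1+m_c/2}\zeta$. This noise does not change $u$. By (2), the mean of the two values of $g_c$ is $f_c-K^2\lambda^{m_c}\|\Phi_c^*\zeta\|^2<0$. So $\varepsilon^\star(\lambda)=O(\lambda^{1+m_c/2})$.

- If $P\Phi_ce_c=0$, restrict $w$ to $\operatorname{Im}\Phi_I$. There $g_c=1-\|A_cu(\lambda,w)\|^2$ is analytic near $(0,0)$. We show below that its gradient in $w$ at $(0,0)$ is nonzero. A noise of norm $K\lambda^{m_c}$ directed against this gradient makes $g_c$ negative. So $\varepsilon^\star(\lambda)=O(\lambda^{m_c})$.

Suppose that the gradient in the last case were zero. The derivative of $\mathcal N$ at $x_I^0$ has range $\prod_b(u_b^0)^\perp$, so $(A_c^*e_c)_b=\alpha_bu_b^0$ for some scalars $\alpha_b$. Moreover,

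$$\sum_b\alpha_b=\langle A_c^*e_c,u^0\rangle=\|e_c\|^2=1,\qquad \Phi_IA_c^*e_c=(\mathrm{Id}-P)\Phi_ce_c=\Phi_ce_c .$$

For small $t>0$, consider the vector equal to $x_I^0-tA_c^*e_c$ on $I$, to $te_c$ on $c$, and to zero elsewhere. It has the same image under $\Phi$ and the same $\ell_1-\ell_2$ norm as $x^0$. This contradicts uniqueness.

Together, the three bounds give $\varepsilon^\star(\lambda)=O(\lambda^{\nu_c})$ for every critical block. Hence $\varepsilon^\star(\lambda)\asymp\lambda^\nu$.

*c) Recovery Error:* For large $K$, the choice $\lambda=K\varepsilon^{1/\nu}$ satisfies $\varepsilon^\star(\lambda)>\varepsilon$. By (1), its error is $O(\varepsilon+\lambda)=O(\varepsilon^{1/\nu})$.

Conversely, for small $\varepsilon$, the condition $\varepsilon^\star(\lambda)>\varepsilon$ forces $\lambda$ to be at least a constant times $\varepsilon^{1/\nu}$. Recovery then succeeds at $w=0$, where optimality gives $x_I^\star-x_I^0=-\lambda M\mathcal N(x_I^\star)$. The norm of this vector is at least a constant times $\lambda$.

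*d) Injective Designs:* If $\Phi$ is injective, then $P\Phi_ce_c\ne0$ for every critical block, so $\nu=m+1$. If $\lambda^{m+1}/\varepsilon\to\infty$, then $\|\varepsilon\gamma\|<\varepsilon^\star(\lambda)$ with probability tending to one.

Otherwise, $\lambda^{m+1}/\varepsilon$ is bounded along a sequence $\varepsilon\to0$. Choose $c$ with $m_c=m$. By (4), along this sequence,

$$(\lambda/\varepsilon)\,g_c(\lambda,\varepsilon\gamma)\leqslant K-2\langle P\Phi_ce_c,\gamma\rangle+o(1),$$

uniformly for $\gamma$ in bounded sets, with $K$ independent of $\gamma$. So $g_c$ is eventually negative on a fixed ball of values of $\gamma$, and the probability of failure stays bounded away from zero. ∎

## IV. Proof of Theorem 3

*a) From a Quadratic Form to a Design:* Each active block has a distinguished coordinate, labeled $0$, and $x_b^0$ is the corresponding unit vector. For a symmetric matrix $W$ on $\mathbb R^n$ and small $\theta>0$, consider

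$$u=\mathcal N(x_I^0+\theta Wu).\tag{5}$$

We say that a quantity *has order* $m$ if it equals $\kappa\theta^m(1+O(\theta))$ for a constant $\kappa\ne0$. Implied constants may depend on $W$.

*Lemma 2: Suppose that a linear form $\ell(u)$ has order $m\geqslant1$ along the solutions of (5). Then there are designs $\Phi^\pm$ with the properties in Theorem 3 and this value of $m$. Their inactive block has the size of one of the active blocks.*

*Proof.* Changing the sign of $\ell$, we may assume that its leading coefficient is positive. Fix $b_1\in I$ and a small $\eta>0$. Set

$$M=\mathrm{Id}-\eta W,\qquad A_\pm u=u_{b_1}\mp\eta\,\ell(u)\,x^0_{b_1},\qquad \Phi^\pm=\begin{pmatrix}M^{-1/2}&M^{-1/2}A_\pm^*\\0&\mathrm{Id}\end{pmatrix}.$$

For either design, the inverse Gram matrix on $I$ is $M$, and the last block $c$ has $A_c=A_\pm$. As $\eta\to0$, each singular value of $\Phi^\pm$ tends to $1$ or to one of $(\sqrt5\pm1)/2$. The condition number is thus below $3$ for small $\eta$.

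For $w=0$, equation (1) reads $x_I^0+\eta\lambda Wu=\hat x+\lambda u$. Each block of the right-hand side is a positive multiple of $u_b$, so $u(\lambda)$ solves (5) with $\theta=\eta\lambda$. Finally,

$$f^\pm=\pm2\eta\,\ell(u)\,u_{b_1,0}-\eta^2\ell(u)^2=\pm2\eta\,\ell(u)\,(1+O(\lambda)).\qquad∎$$

It remains to construct $W$ and $\ell$. Along a solution of (5), put

$$R_b=1+\theta(Wu)_{b,0},\qquad r_b=\|x_b^0+\theta(Wu)_b\|,\qquad \mu_b=\theta/r_b .$$

Since $u$ is bounded, $R_b$ and $r_b$ are $1+O(\theta)$. Equation (5) becomes

$$u_{b,0}=R_b/r_b,\qquad u_{b,\iota}=\mu_b\,(Wu)_{b,\iota}\quad\text{for every other coordinate }\iota.\tag{6}$$

*b) Blocks of Size Two:* Take one block of size one, labeled $0$, and blocks $1,\dots,q$ with coordinates $0$ and $1$. Let $\ell_0(u)=u_{0,0}$, which equals $1$ along (5). For each $j\geqslant1$, choose either $\ell_j(u)=u_{j,1}$ or $\ell_j(u)=u_{0,0}-u_{j,0}$. Define $W$ by

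$$\tfrac12\langle Wu,u\rangle=\sum_{j=1}^q\ell_{j-1}(u)\,u_{j,1}.$$

By (6), $u_{j,1}=\mu_j(\ell_{j-1}+u_{j+1,1})$ if $j<q$ and $\ell_j$ is of the first kind. Otherwise $u_{j,1}=\mu_j\ell_{j-1}$. Descending induction on $j$ gives

$$u_{j,1}=\theta\,\ell_{j-1}\,(1+O(\theta)),$$

because in the first case the induction hypothesis says that $u_{j+1,1}=O(\theta|u_{j,1}|)$. Also,

$$1-u_{j,0}=1-(1-u_{j,1}^2)^{1/2}=\tfrac12u_{j,1}^2(1+O(\theta)).$$

Thus, if $\ell_{j-1}$ has order $p$, then $\ell_j$ has order $p+1$ or $2p+2$, according to the choice made. We take $\ell=\ell_q$.

Always making the second choice, with $q=s-1$, gives order $2^s-2$.

Any order $m\geqslant0$ is reached in at most $2\log_2(m+1)$ steps. This is clear for $m\leqslant1$. By induction, an even $m\geqslant2$ is reached through $m/2-1$ in at most $2\log_2m-1$ steps, and $m+1$ needs one more. With Lemma 2, this proves the last assertion of the theorem and the bound $2^s-2$.

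Since $(B/40)^s<1$ for $B<8$, we now assume $B\geqslant8$.

*c) Construction on a Forest:* Let the $s$ active blocks be the leaves of a forest of binary trees. Number the internal nodes $1,\dots,q$ so that ancestors precede descendants. The set $S_j$ of leaves below node $j$ is split by its two children into $S_j^+$ and $S_j^-$. Add a node $0$ above the first tree, with $S_0$ the leaves of that tree. Put

$$h_0=\frac{\mathbf 1_{S_0}}{|S_0|},\qquad h_j=\frac{\mathbf 1_{S_j^+}}{|S_j^+|}-\frac{\mathbf 1_{S_j^-}}{|S_j^-|}\quad(j\geqslant1).$$

Fix integers $L_0\geqslant1$ and $L_1,\dots,L_q\geqslant0$. Each block in $S_j$ receives coordinates $(j,1),\dots,(j,L_j)$. For $j\geqslant1$, each block in $S_j^+$ also receives an input coordinate $(j,*)$. For $0\leqslant j\leqslant q$ and $1\leqslant i\leqslant L_j$, define the linear forms

$$a_{j,0}=\sum_{b\in S_j}h_j(b)u_{b,0},\qquad a_{j,i}=\sum_{b\in S_j}h_j(b)u_{b,(j,i)},\qquad\sigma_{j,i}=\sum_{b\in S_j}u_{b,(j,i)} .$$

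Set $\sigma_{j,L_j+1}=\sum_{b\in S_{j+1}^+}u_{b,(j+1,*)}$ for $j<q$, and $\sigma_{q,L_q+1}=0$. Write $\omega_{j+1}=a_{j,L_j}$ for the output of node $j$. We take

$$\tfrac12\langle Wu,u\rangle=\sum_{j=0}^q\sum_{i=0}^{L_j}a_{j,i}\,\sigma_{j,i+1},\qquad\ell=\omega_{q+1}.$$

Differentiation gives

$$(Wu)_{b,0}=\sum_{j:\,b\in S_j}h_j(b)\sigma_{j,1},\qquad(Wu)_{b,(j,i)}=a_{j,i-1}+h_j(b)\sigma_{j,i+1},\qquad(Wu)_{b,(j,*)}=\omega_j.\tag{7}$$

Because $W$ is symmetric, later stages act back on earlier ones. The next lemma controls this effect.

*Lemma 3: Along (5), the form $\ell$ has a finite order, which is at least $L_0\prod_{j=1}^q2(L_j+1)$.*

*Proof. Step 1: propagation within a node.* Let $\xi_j=\sum_bh_j(b)\mu_b=O(\theta)$. By (6) and (7), for $1\leqslant i\leqslant L_j$,

$$a_{j,i}=\xi_ja_{j,i-1}+O(\theta|\sigma_{j,i+1}|),\qquad\sigma_{j,i}=O(\theta|a_{j,i-1}|)+\xi_j\sigma_{j,i+1}.$$

Also, $\sigma_{j,L_j+1}=O(\theta|a_{j,L_j}|)$. If $\sigma_{j,i+1}=O(\theta|a_{j,i}|)$, the first relation gives $a_{j,i}=\xi_ja_{j,i-1}(1+O(\theta^2))$. The second then gives $\sigma_{j,i}=O(\theta|a_{j,i-1}|)$. Descending induction on $i$ therefore yields

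$$a_{j,i}=a_{j,0}\,\xi_j^{\,i}\,(1+O(\theta)),\qquad\sigma_{j,i+1}=O(\theta|a_{j,0}|)\qquad(0\leqslant i\leqslant L_j).\tag{8}$$

*Step 2: comparison of the two sides of a node.* Fix $j\geqslant1$ and put $X_j=\max_{j\leqslant k\leqslant q}|a_{k,0}|$, which is bounded. Let $b\in S_j^+$ and $b'\in S_j^-$. A node whose set of leaves contains $b$ or $b'$ is a proper ancestor of $j$, or $j$ itself, or a descendant of $j$.

If $k$ is a proper ancestor, then $h_k(b)=h_k(b')$, and the coordinate $(k,*)$ belongs to both blocks or to neither. So $k$ makes *exactly* the same contributions to (7) for $b$ and for $b'$.

The remaining nodes satisfy $k\geqslant j$. By (8), they contribute $O(\theta X_j)$ to coordinate $0$ and $O(X_j)$ to the coordinates $(k,i)$. For $k>j$, their inputs are $\omega_k=a_{k-1,L_{k-1}}=O(X_j)$. The only other entry is $\omega_j$, which occurs in $b$ and not in $b'$. Consequently,

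$$R_b-R_{b'}=O(\theta^2X_j),\qquad r_b^2-r_{b'}^2=\theta^2\omega_j^2+O(\theta^2X_j).$$

Now use the identities

$$\frac1{r_b}-\frac1{r_{b'}}=-\frac{r_b^2-r_{b'}^2}{r_br_{b'}(r_b+r_{b'})},\qquad u_{b,0}-u_{b',0}=R_b\Big(\frac1{r_b}-\frac1{r_{b'}}\Big)+\frac{R_b-R_{b'}}{r_{b'}},$$

and average over $(b,b')\in S_j^+\times S_j^-$. This shows that both $\xi_j/\theta$ and $a_{j,0}$ have the form

$$-\tfrac12\theta^2\omega_j^2\,(1+O(\theta))+O(\theta^2X_j).\tag{9}$$

*Step 3: absorption of the remainder.* For $k>j$, we have $\omega_k=O(X_j)$ and $X_k\leqslant X_j$. Applying (9) at node $k$ gives $a_{k,0}=O(\theta^2X_j)$. Hence $X_j\leqslant|a_{j,0}|+O(\theta^2X_j)$, so $X_j=O(|a_{j,0}|)$. Then (9) at node $j$ gives $X_j=O(\theta^2\omega_j^2)$, and therefore

$$a_{j,0}=-\tfrac12\theta^2\omega_j^2(1+O(\theta)),\qquad\xi_j=-\tfrac12\theta^3\omega_j^2(1+O(\theta)).\tag{10}$$

At node $0$, we have $a_{0,0}=1+O(\theta)$ and $\xi_0=\theta(1+O(\theta))$. By (8), $\omega_1$ has order $L_0$. If $\omega_j$ has order $p$, then (8) and (10) show that $\omega_{j+1}$ has order exactly

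$$(2p+2)+L_j(2p+3)\geqslant2(L_j+1)\,p .$$

The lemma follows by induction on $j$. ∎

*d) Choice of the Forest:* Let $k=\lfloor B/4\rfloor$. Divide the $s$ blocks among $G=\lceil s/k\rceil$ trees with at most $k$ leaves each. Split every node with $p\geqslant2$ leaves into parts of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. There are $q=s-G$ internal nodes. Choose

$$L_0=\lfloor B/2\rfloor-1\geqslant B/4,\qquad L_j+1=\Big\lfloor\frac B{4|S_j|}\Big\rfloor\geqslant1\quad(j\geqslant1).$$

We first check the block sizes. The parent of a node with $p$ leaves has at least $2p-1$ leaves, and every internal node has at least two. So the $i$-th internal node above a given leaf has at least $2^{i-1}+1$ leaves. The number of coordinates in any block is thus at most

$$1+L_0+\frac B4\sum_{i\geqslant1}2^{1-i}\leqslant B .$$

Next, let $\pi(p)$ be the product of the $|S_j|$ over the internal nodes of a tree with $p$ leaves. Then $\pi(1)=1$ and $\pi(p)=p\,\pi(\lfloor p/2\rfloor)\,\pi(\lceil p/2\rceil)$. Since $p^2\leqslant5\lfloor p/2\rfloor\lceil p/2\rceil$ for $p\geqslant2$, induction gives $\pi(p)\leqslant5^{p-1}/p$. Hence $\prod_{j=1}^q|S_j|\leqslant5^s$.

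We have $2(L_j+1)\geqslant B/(4|S_j|)$, and also $(B/4)^{G-1}\leqslant(k+1)^{s/k}\leqslant2^s$. By Lemma 3, the order of $\ell$ is finite and at least

$$(B/4)^{s-G+1}\,5^{-s}\geqslant(B/40)^s .$$

Applying Lemma 2 to whichever of the constructions in b) and c) has the larger order proves Theorem 3. ∎
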